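# A zero–one law for the manifold energy test

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the manifold energy test of Chu and Dai reaches the same conclusions as the oracle test that knows the geodesic distance. It does not, and estimating the distance can be better than knowing it. In dimension $d\ge3$, the error of the ISOMAP distances shifts the statistic by an explicit functional of the two densities. When the energy distance is zero, the sign of this functional sends the power to one or to zero. On round spheres, and on all smooth closed manifolds that are not of negative type, this decides a dense open set of such alternatives and both limits occur. The oracle test is consistent against none of them. We also find the exact separation rate of the test, $(N\log^2N)^{-2/(3(d-1))}$ for $N$ observations. On every sphere of dimension at least two, we give a pair of distributions for which the limiting power changes from one to zero when the sample sizes are exchanged.

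**Keywords and phrases:** Energy distance, first-passage percolation, ISOMAP, permutation test, separation rate.

## 1. Introduction

Given independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$, the energy test [5, 17] decides whether $\mu=\nu$ by comparing distances between and within the samples. For data on an unknown $d$-dimensional manifold, Chu and Dai [9] run this test with the graph distances of ISOMAP [18]. They prove consistency when the geodesic energy distance $D(\mu,\nu)$ is positive. They also indicate that $D\gg(\log N/N)^{2/(3d)}$ suffices, where $N=n+m$.

Their theory concerns closed manifolds, on which distinct distributions often have $D=0$. On a sphere this holds for any two antipodally symmetric distributions [15], and hence for every comparison of axial data. A smooth closed manifold with $d\ge2$ that is not simply connected fails to have negative type [13, 20], so $D$ takes both signs there. One might expect that at $D=0$ the test simply imitates the *oracle test*, which uses the true geodesic distance. To our knowledge, nobody has asked whether it does.

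We show that it does not. Graph paths zigzag more where data are sparse, so the test works in a geometry slightly deformed by the pooled density. The deformation vanishes in the limit, but more slowly than the sampling noise. Theorem 3.1 computes its effect on the power. Theorems 4.1 and 4.2 show that it can create consistency and can also remove all power, so neither test dominates the other.

The known bounds on the ISOMAP error [1, 2, 3, 6] cannot decide the question, because they do not say how the error varies over the manifold. We derive the required expansion by first-passage percolation. Density-weighted metrics are known as leading-order limits of power-weighted shortest paths [12, 14], and we follow the local-to-global strategy of that literature. Here the density enters only through a vanishing correction. On the two-sphere even the leading correction is invisible to the test, and a smaller term decides the outcome. The closest statistical precedent is [7], where a sign determines whether nearest-neighbor tests have limiting power zero or one against certain local alternatives. Our dichotomy holds for fixed alternatives.

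An example shows the effect. On the unit sphere $\mathbb S^d=\{(x_0,\dots,x_d):\|x\|=1\}$, let $P_\theta$ have density

$$1+\theta\Big(x_0^2-\frac1{d+1}\Big),\qquad -\frac{d+1}{d}<\theta<d+1,$$

with respect to the uniform law. Negative $\theta$ favors the equator and positive $\theta$ favors the poles. Every row of Table 1 has $D=0$.

TABLE 1. *Limiting power at level $\alpha$ on $\mathbb S^d$, $d\ge2$, by Theorem 4.1.*

| $\mu$ | $\nu$ | sample sizes | oracle test | manifold energy test |
|---|---|---|---|---|
| $P_0$ | $P_{-1}$ | $n=m$ | $\alpha$ | **1** |
| $P_0$ | $P_{1}$ | $n=m$ | $\alpha$ | **0** |
| $P_{-1}$ | $P_{1}$ | $n=2m$ | in $(0,1)$ | **1** |
| $P_{-1}$ | $P_{1}$ | $m=2n$ | in $(0,1)$ | **0** |

## 2. Methods

### 2.1. Background: the two tests

Let $\mathcal M\subset\mathbb R^p$ have geodesic distance $\rho$. Write $\mathcal Z$ for the pooled sample and $\hat\mu,\hat\nu$ for the empirical measures. For a bounded symmetric kernel $k$, put

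$$D[k]=-\iint k\,d(\mu-\nu)\,d(\mu-\nu),\qquad T[k]=-\iint k\,d(\hat\mu-\hat\nu)\,d(\hat\mu-\hat\nu).$$

The energy distance is $D(\mu,\nu)=D[\rho]$, and the oracle statistic is $T_{nm}=T[\rho]$.

Join $x,y\in\mathcal Z$ by an edge of length $\|x-y\|$ whenever $\|x-y\|\le r$, and let $\hat\rho$ be the shortest-path distance. The manifold energy statistic is $\hat T_{nm}=T[\hat\rho]$. Each test rejects when its upper-tail permutation $p$-value is at most $\alpha\in(0,1)$. The graph will be connected with probability tending to one, so the decision on a disconnected graph is immaterial.

### 2.2. Our setting: a geometry deformed by the pooled density

Let $f_\mu,f_\nu$ be the densities with respect to volume, and let $\lambda=\lim n/N$. Set

$$f=\lambda f_\mu+(1-\lambda)f_\nu,\qquad g=f_\mu-f_\nu,\qquad \beta=\frac2{d-1}.$$

For a continuous function $w$, let $I_w(x,y)$ be the minimum of $\int_\gamma w\,ds$ over the shortest paths $\gamma$ from $x$ to $y$ in $\mathcal M$. Define

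$$D_w(g)=-\iint I_w(x,y)g(x)g(y)\,dx\,dy,\qquad Q=D_{f^{-\beta}}(g).$$

Thus $D_1(g)=D(\mu,\nu)$. The sign of $Q$ will decide the power. For continuous $W>-1$, let $\rho_W(x,y)$ be the infimum of $\int_\gamma(1+W)\,ds$ over all rectifiable paths in $\mathcal M$ from $x$ to $y$.

The size of the deformation comes from a directed percolation model. Take a unit-rate Poisson process of points $(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$, and call $s$ time. A *chain* is a finite sequence whose interior vertices are Poisson points and whose steps satisfy $0<\Delta s\le1$. For $a>0$, $b\ge0$ and a positive integer $J$, let $A_J(a,b)$ be the least cost

$$\sum\Big\{a\frac{|\Delta\xi|^2}{2\Delta s}+b\big(\Delta s-(\Delta s)^3\big)\Big\}$$

of a chain from $(0,0)$ to $(J,0)$. By Lemma A.1, $F(a,b)=\lim EA_J(a,b)/J$ exists and $\kappa_d:=F(1,0)\in(0,\infty)$. Directly from the definition, $F$ is nondecreasing in each argument and homogeneous of degree one, and

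$$F(a,b)\le\kappa_da+b,\qquad F(a+a',b)\ge F(a,b)+\kappa_da'\quad(a'\ge0).\tag{1}$$

## 3. Theoretical results

### 3.1. Notations

Positive constants $c,C,\delta$ do not depend on $N$ and may change between lines. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-j})$ for every $j$, uniformly in the points and radii involved. Let $V_d$ be the volume of the unit ball of $\mathbb R^d$. When $n\asymp m$, every deterministic kernel satisfies

$$E(T[k]-D[k])^2\le C\|k\|_\infty^2/N.\tag{2}$$

Indeed, the bias is $O(\|k\|_\infty/N)$, and the Efron–Stein inequality bounds the variance.

### 3.2. Asymptotic results

We use the conditions of [9].

- **(A1)** $\mathcal M$ is a compact connected $\mathcal C^2$ submanifold without boundary, of dimension $d\ge2$.
- **(A2)** $f_\mu$ and $f_\nu$ are continuous and positive.
- **(A3)** $r=c_0h^{2/3}$, where $c_0>0$ is fixed and $h$ is the largest nearest-neighbor distance in $\mathcal Z$.
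- **(A4)** $N\to\infty$ and $n/N\to\lambda\in(0,1)$.

To include local alternatives, we let the data come from laws $\mu_N,\nu_N$ whose continuous densities converge uniformly to $f_\mu,f_\nu$. Let $f_N$ be the density of $(n\mu_N+m\nu_N)/N$, and put

$$r_N=c_0\Big(\frac{\log N}{NV_d\min f}\Big)^{2/(3d)},\qquad \epsilon_N=(Nr_N^d)^{-\beta}\asymp(N\log^2N)^{-2/(3(d-1))}.$$

Lemma A.2 gives $r/r_N\to1$ in probability. We always have $N\epsilon_N\to\infty$ and $r_N^2\le C\epsilon_N\log^2N$. For $d\ge3$ we also have

$$r_N^2=O(\epsilon_NN^{-\delta}),\qquad N^{-1/2}=o(\epsilon_N).\tag{3}$$

**Proposition 3.1.** *Assume (A1)–(A4) and one of the following:*

*(i) $d\ge3$, in which case set $\chi=0$;*

*(ii) $\mathcal M=\mathbb S^2$ and the $f_N$ are uniformly Lipschitz, in which case set $\chi=1$.*

*Define*

$$W(x)=F\Big((Nr^df_N(x))^{-\beta},\frac{\chi r^2}{24}\Big)-\frac{\chi r^2}{24}.$$

*Then $\max_{x,y\in\mathcal Z}|\hat\rho(x,y)-\rho_W(x,y)|=o_P(\epsilon_N)$.*

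*Proof.* Put $L=\lceil\log^{40}N\rceil$, and first let $r\in[r_N/2,2r_N]$ be deterministic. Condition on two observations, apply Lemma A.4, and take a union bound. W.o.p.,

$$\hat\rho(x,y)=(1+o(\epsilon_N))\rho_W(x,y)\quad\text{for all }x,y\in\mathcal Z\text{ with }Lr\le\|x-y\|\le5Lr.\tag{4}$$

Since $|W|\le C\epsilon_N\log^2N$, Lemma A.3 gives, w.o.p.,

$$|\hat\rho(x,y)-\rho_W(x,y)|\le CLr\epsilon_N\log^4N=o(\epsilon_N)\quad\text{for all }x,y\in\mathcal Z\text{ with }\|x-y\|\le5Lr.\tag{5}$$

For the lower bound, cut a shortest graph path each time it first reaches Euclidean distance at least $Lr$ from the previous cut. Apply (4) to the complete pieces and (5) to the remainder. The triangle inequality for $\rho_W$ gives $\hat\rho\ge\rho_W-o(\epsilon_N)$.

For the upper bound, condition on observations $x,y$ with $\|x-y\|>5Lr$. Divide a $\rho_W$-shortest path between them into pieces of $\rho_W$-length between $2Lr$ and $4Lr$. The $O(1/(Lr))$ division points do not depend on the other observations. By Lemma A.4, w.o.p. they can be joined consecutively through the sample by a path of total length at most $\rho_W(x,y)+o(\epsilon_N)$.

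Remove each interior division point and join its two neighbors by a shortest graph path. By Lemma A.3, each removal adds at most $Cr\epsilon_N\log^4N$. The total addition is $O(\epsilon_N\log^4N/L)=o(\epsilon_N)$.

These bounds hold simultaneously for all pairs and for the $O(L)$ *grid radii* $r_N(1+1/L)^j$ in $[r_N/2,2r_N]$. Between consecutive grid radii, $W$ changes by $O(\epsilon_N\log^2N/L)$. Since $\hat\rho$ is monotone in $r$, Lemma A.2 extends the conclusion to the random radius. □

**Theorem 3.1.** *Assume (A1)–(A4) and $d\ge3$. Then*

$$\hat T_{nm}=D(\mu_N,\nu_N)+\kappa_d\,\epsilon_NQ+o_P(\epsilon_N).\tag{6}$$

*If $D(\mu_N,\nu_N)/\epsilon_N\to\tau\in[-\infty,\infty]$, the power of the manifold energy test tends to one when $\tau+\kappa_dQ>0$ and to zero when $\tau+\kappa_dQ<0$.*

In particular, at a fixed alternative with $D=0$, the power tends to one if $Q>0$ and to zero if $Q<0$. This criterion does not involve $\alpha$, $c_0$ or the embedding. It does involve the sampling ratio $\lambda$.

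*Proof.* Let $w=f^{-\beta}$ and $t=\kappa_d\epsilon_N$. Then $W=tw+o_P(\epsilon_N)$ uniformly. Proposition 3.1, (2) and (3) give

$$\hat T_{nm}=T[\rho_{tw}]+o_P(\epsilon_N)=D[\rho_{tw}]+o_P(\epsilon_N),$$

where $D[\cdot]$ is evaluated at $(\mu_N,\nu_N)$.

Clearly $0\le(\rho_{tw}-\rho)/t\le I_w$. A $\rho_{tw}$-shortest path $\gamma_t$ from $x$ to $y$ has length at most $\rho(x,y)+Ct$, and

$$\frac{\rho_{tw}(x,y)-\rho(x,y)}t\ge\int_{\gamma_t}w\,ds.$$

Along any sequence $t\to0$, the Arzelà–Ascoli theorem gives a subsequence of these paths converging to a shortest path. Weighted length is lower semicontinuous, so $(\rho_{tw}-\rho)/t\to I_w$ pointwise. Dominated convergence proves (6). The statements on power follow from Lemma A.5, since $N\epsilon_N\to\infty$. □

## 4. Comparison with the oracle test

### 4.1. Axial data on the sphere

**Theorem 4.1.** *Let $\mathcal M=\mathbb S^d$, $d\ge2$, and assume (A2)–(A4) with $\mu,\nu$ fixed.*

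*(a) If $D(\mu,\nu)=0$, the power of the oracle test has a limit in $(0,1)$. The limit is $\alpha$ when $\lambda=1/2$.*

*(b) Let $\mu=P_{\theta_1}$ and $\nu=P_{\theta_2}$ with $\theta_1\ne\theta_2$, and put $\bar\theta=\lambda\theta_1+(1-\lambda)\theta_2$. Then $D(\mu,\nu)=0$. The power of the manifold energy test tends to one if $\bar\theta<0$ and to zero if $\bar\theta>0$.*

*Proof.* (a) A uniformly random hemisphere $S$ separates $x$ from $y$ with probability $\rho(x,y)/\pi$. Hence

$$D(\mu,\nu)=2\pi\int(\mu(S)-\nu(S))^2dS,\qquad T_{nm}=2\pi\int(\hat\mu(S)-\hat\nu(S))^2dS.\tag{7}$$

If $D=0$, continuity gives $\mu(S)=\nu(S)$ for all $S$. Let $\Sigma_\mu,\Sigma_\nu$ be the covariance functions of the hemisphere indicators. Hemispheres form a Vapnik–Chervonenkis class, so $\sqrt{nm/N}(\hat\mu-\hat\nu)$ converges to a centered Gaussian process with covariance $(1-\lambda)\Sigma_\mu+\lambda\Sigma_\nu$.

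For such a class, the permuted process converges, conditionally in probability, to the Brownian bridge of $\lambda\mu+(1-\lambda)\nu$ [19, Section 3.7]. Here that bridge has covariance $\lambda\Sigma_\mu+(1-\lambda)\Sigma_\nu$. The squared $L^2$ norm of either limit is a nontrivial sum of independent $\chi_1^2$ variables with summable nonnegative weights. Its distribution function is continuous and strictly increasing on $[0,\infty)$. The two laws agree when $\lambda=1/2$, and (a) follows.

(b) Both laws give mass $1/2$ to each hemisphere, so $D=0$.

*Step 1: a formula for $D_w$.* Let $\sigma$ be the uniform law, $g_0=x_0^2-1/(d+1)$ and $u=1-x_0^2$. Take independent $x,y\sim\sigma$, and let $\Gamma$ be the great circle through them. The four arcs joining $\pm x$ to $\pm y$ make up $\Gamma$. Since $g_0$ is even,

$$E[I_w(x,y)g_0(x)g_0(y)]=\frac\pi2E[\bar w(\Gamma)g_0(x)g_0(y)],$$

where $\bar w(\Gamma)$ is the average of $w$ over $\Gamma$.

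On $\Gamma$ we can write $x_0^2=R\cos^2s$, where $R=\max_\Gamma x_0^2$. Given $\Gamma$, the point $x$ is uniform on it. The signed angle $\vartheta$ from $x$ to $y$ is symmetric and independent of $(x,\Gamma)$, with $E\cos2\vartheta=-(d-1)/(d+1)$. Therefore

$$E[g_0(x)g_0(y)\mid\Gamma]=\Big(\frac R2-\frac1{d+1}\Big)^2-\frac{(d-1)R^2}{8(d+1)}.$$

A uniform point on a uniform great circle can be generated by choosing the point first and then a uniform tangent direction. Evaluating $u$ at this point, we have $1-R=u\,\Xi$ with an independent $\Xi\sim\mathrm{Beta}(\frac{d-1}2,\frac12)$. Substituting $E\Xi=\frac{d-1}d$ and $E\Xi^2=\frac{d^2-1}{d(d+2)}$ gives

$$D_w(g)=-\frac{\pi(d-1)}{16(d+1)}(\theta_1-\theta_2)^2\int w\,H(u)\,d\sigma,\tag{8}$$

where

$$H(u)=\frac{d-3}{d+1}-\frac{2(d-1)}d\,u+\frac{(d+1)(d+3)}{d(d+2)}\,u^2.$$

*Step 2: the sign of $Q$.* Under $\sigma$, $u\sim\mathrm{Beta}(\frac d2,\frac12)$, and $\int H(u)\,d\sigma=0$. The pooled density is a positive affine function of $u$. Thus $w=f^{-\beta}$ is a function of $u$ whose derivative has the sign of $\bar\theta$. With $G(t)=\int_{\{u>t\}}H(u)\,d\sigma$, we have

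$$\int wH\,d\sigma=\int_0^1w'(t)G(t)\,dt.$$

For $d=2,3$, the convex function $H$ has $H(0)\le0$. It therefore changes sign exactly once on $(0,1)$, and $G>0$ there.

For $d\ge4$, we have $H(0)>0$ and $G(0)=G(1)=0$. So $G$ is initially negative and has at most one zero in $(0,1)$. Using $\int u^{-1}d\sigma=(d-1)/(d-2)$, we find

$$\int_0^1\frac{G(t)}{t^2}\,dt=-\int\frac{H(u)}u\,d\sigma=\frac8{(d-2)d(d+1)(d+2)}>0.$$

Hence $G$ passes from negative to positive at some $t_0$. The function $t^2|w'(t)|$ is proportional to $t^{1-\beta}(t/f(t))^{1+\beta}$, which is increasing. For $\bar\theta\neq0$ it follows that

$$\int_0^1|w'|G\,dt\ge t_0^2|w'(t_0)|\int_0^1t^{-2}G\,dt>0.$$

By (8), $Q$ has the sign of $-\bar\theta$ in every dimension. Theorem 3.1 now proves (b) for $d\ge3$.

*Step 3: the two-sphere.* Take $W$ from Proposition 3.1(ii), with $r$ rounded to a grid radius. Monotonicity and homogeneity of $F$, together with (1), show that $W$ has supremum norm and Lipschitz constant $O(r^2)$. Apply (2) to $k=\rho_W-\rho$ at each of the $O(L)$ grid radii. As $T_{nm}=O_P(1/N)$ by the proof of (a), we get

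$$\hat T_{nm}=D[\rho_W-\rho]+o_P(\epsilon_N).$$

Let $t=\rho(x,y)\in(0,\pi)$. The geodesic from $x$ to $y$ is $\gamma(s)=\{x\sin(t-s)+y\sin s\}/\sin t$. A $\rho_W$-shortest path $\tilde\gamma$, parametrized by ordinary arc length, has length at most $t+Cr^2$. For $s\le t$, this gives

$$\langle\tilde\gamma(s),x\rangle\ge\cos s,\qquad\langle\tilde\gamma(s),y\rangle\ge\cos(t-s)-Cr^2,$$

and so $\|\tilde\gamma(s)-\gamma(s)\|^2\le Cr^2/\sin t$. Therefore $|\rho_W-\rho-I_W|\le Cr^3(\sin\rho)^{-1/2}$. This bound is integrable and $r^3=o(\epsilon_N)$, so

$$\hat T_{nm}=D_W(g)+o_P(\epsilon_N).$$

Let $u_0$ be the zero of $H$ in $(0,1)$, and let $w_N=f_N^{-2}$. By (1), $W(u)-W(u_0)$ has the same sign as $w_N(u)-w_N(u_0)$ and is at least $\kappa_2(Nr^2)^{-2}$ times as large in absolute value. The product $(w_N(u)-w_N(u_0))H(u)$ has constant sign. By (8), $D_W(g)$ thus has the sign of $D_{w_N}(g)$, and $|D_W(g)|\ge c\epsilon_N|D_{w_N}(g)|$. Finally $D_{w_N}(g)\to Q\neq0$, so Step 2 and Lemma A.5 finish the proof. □

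### 4.2. General manifolds

The example is typical. Let $\mathcal N$ be the set of pairs $\mu\ne\nu$ that satisfy (A2) and $D(\mu,\nu)=0$, with the topology of uniform convergence of densities. Recall that $\mathcal M$ has *negative type* if $D\ge0$ for all pairs of finitely supported laws.

**Theorem 4.2.** *Assume (A1), (A3) and (A4), with $d\ge3$. Let $\mathcal M$ be $\mathbb S^d$ or a $\mathcal C^\infty$ manifold that is not of negative type.*

*(a) At every pair in $\mathcal N$, the power of the oracle test stays bounded away from zero and one as $N\to\infty$.*

*(b) The sets $\{Q>0\}$ and $\{Q<0\}$ are nonempty and open in $\mathcal N$, and their union is dense. The power of the manifold energy test tends to one on the first and to zero on the second.*

*(c) Along alternatives as in Section 3.2, the manifold energy test is consistent whenever $D(\mu_N,\nu_N)/\epsilon_N\to\infty$. There are such alternatives with $D(\mu_N,\nu_N)/\epsilon_N\to\tau\in(0,\infty)$ instead, along which its power tends to zero while the oracle power tends to one.*

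Part (c) replaces the sufficient rate $(\log N/N)^{2/(3d)}$ of [9] by the polynomially smaller rate $\epsilon_N$, and shows that this rate is sharp.

*Proof.* Let $\mathcal E$ be the space of continuous functions with integral zero. Write $q=D_1$, a quadratic form on $\mathcal E$, and let $B$ be its bilinear form. For consecutive points $x,y,z$ on a shortest path, the measures $\delta_x-\delta_y$ and $\delta_y-\delta_z$ are $B$-orthogonal and have positive energy. By smoothing, $q$ is positive definite on a plane in $\mathcal E$. If $\mathcal M$ is not of negative type, smoothing also shows that $q$ takes negative values.

Call $g$ *regular* if $B(g,\cdot)\ne0$. Equivalently, $\zeta(x)=\int\rho(x,y)g(y)\,dy$ is not constant.

(a) The sphere is covered by Theorem 4.1(a), so let $q$ be indefinite. Put $\Delta=(\hat\mu-\mu)-(\hat\nu-\nu)$. Then $T_{nm}=2B(g,\Delta)+q(\Delta)$. The last term is a sum of degenerate $V$-statistics with bounded kernels, so $E|q(\Delta)|\le C/N$.

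If $g$ is regular, $\sqrt NT_{nm}$ has a centered normal limit with variance

$$4\Big\{\frac{\operatorname{var}_\mu\zeta}\lambda+\frac{\operatorname{var}_\nu\zeta}{1-\lambda}\Big\}>0.$$

By Lemma A.5, the power tends to $1/2$.

If $g$ is not regular, replace $f_\mu$ by $f_\mu+tv/\sqrt N$, with $v\in\mathcal E$ and $t\ge1$ fixed. Under this perturbation, $E|NT_{nm}-t^2q(v)|\le Ct$. For large $t$, the power eventually exceeds $1/2$ if $q(v)>0$, and is eventually below $1/2$ if $q(v)<0$. The likelihood ratios with respect to the original law are bounded in $L^2$. By contiguity, the original power cannot approach zero or one along any subsequence.

(b) The functional $Q$ is continuous, so the two sets are open. On a smooth manifold almost every pair of points has a unique shortest path. Hence $D_w$ is linear in $w$.

We claim that for some continuous $w_0$, the form $q'=D_{w_0}$ is nonzero on a dense subset of the cone $\{q=0\}$. On the sphere, the cone is a linear space by (7). Formula (8) supplies a form $q'$ that does not vanish identically on it, which proves the claim there.

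In the indefinite case, take any nonconstant $w_0$. Then $q'$ is not a multiple of $q$. Otherwise, smoothing $\delta_x-\delta_y$ would make $I_{w_0}(x,y)$ a fixed multiple of $\rho(x,y)$ for all nearby $x,y$, and $w_0$ would be constant.

A plane on which $q$ is indefinite contains a regular point $g_1$ of the cone. If $g$ is not regular, then $g+tg_1$ is a regular point of the cone for $t\ne0$. So regular points are dense in the cone.

Suppose that $q'$ vanishes on a neighborhood, in the cone, of a regular point $g$. Choose $v$ with $2B(g,v)=1$, and put $e=v-q(v)g$ and $\ell=2B(e,\cdot)$. Then $q(e)=0$ and $\ell(g)=1$. The map $z\mapsto\ell(z)z-q(z)e$ sends $\mathcal E$ into the cone and fixes $g$. With $B'$ the bilinear form of $q'$, the polynomial identity

$$\ell^2q'-2\ell q\,B'(e,\cdot)+q^2q'(e)=0$$

holds near $g$, and therefore everywhere. The form $q$ does not vanish identically on $\ker\ell$, since it is positive definite on a plane. It follows that $q'(e)=0$, and then that $\ell q'=2qB'(e,\cdot)$. So $B'(e,\cdot)$ vanishes on $\ker\ell$ and is a multiple of $\ell$. This makes $q'$ a multiple of $q$, a contradiction. The claim follows.

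Now parametrize pairs by $f_\mu=f+(1-\lambda)g$ and $f_\nu=f-\lambda g$. Given a pair in $\mathcal N$, move $g$ slightly within the cone so that $q'(g)\ne0$. Then replace $f$ by the density proportional to $(f^{-\beta}+tw_0)^{-1/\beta}$. The new value of $Q$ is a positive multiple of $D_{f^{-\beta}}(g)+tq'(g)$, which is nonzero for all small $t\ne0$. This proves density. Starting from constant $f$ and small $g$ produces both signs. Theorem 3.1 gives the limiting powers.

(c) The first statement is part of Theorem 3.1. For the second, take a pair in $\mathcal N$ with $Q<0$, and $v\in\mathcal E$ with $q(v)>0$ and $B(g,v)\ge0$. Fix $0<\tau<\kappa_d|Q|$. Replace $f_\mu$ by $f_\mu+t_Nv$, where $t_N\to0$ solves $q(g+t_Nv)=\tau\epsilon_N$. By Theorem 3.1 the power tends to zero. By (2) and (3), $T_{nm}/\epsilon_N\to\tau$ in probability, so the oracle power tends to one. □

## 5. Discussion

### 5.1. Interpreting a rejection

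The permutation test keeps its level throughout, so a rejection remains valid evidence that $\mu\ne\nu$. It is not valid evidence that the geodesic energy distance is positive. Also, collecting more data from only one population can remove all asymptotic power, as the last two rows of Table 1 show.

### 5.2. Scope

The dimension restriction in Theorem 4.2 is necessary. For $d=2$, Lemmas A.2 and A.3 give $\hat T_{nm}-T_{nm}=o_P(N^{-1/2})$. Both tests then have limiting power $1/2$ at every regular pair in $\mathcal N$. The zero–one behavior survives on $\mathbb S^2$ because the oracle statistic is degenerate there.

We do not determine the power when $D=Q=0$, a case that includes pairs in $\mathcal N$ with uniform pooled density. All results are asymptotic and concern noiseless data.

## Appendix

### Technical details

We use two standard consequences of (A1). Shortest paths have uniformly bounded curvature in $\mathbb R^p$. For small $t$, orthogonal projection of $\{y\in\mathcal M:\|y-x\|\le t\}$ to the tangent space at $x$ covers the tangent ball of radius $t/2$, and it changes geodesic distance, Euclidean distance and volume by factors $1+O(t^2)$.

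The first proof borrows the filling of empty regions and near-additivity from [8], and shear invariance from [4].

**Lemma A.1.** *The limit $F(a,b)$ exists, and $0<\kappa_d<\infty$. For $J\ge J_0(d)$ and $b\le aJ^{1/5}$,*

$$P\big(|A_J(a,b)-JF(a,b)|>aJ^{9/10}\big)\le\exp(-J^{1/20}).$$

*Proof.* Take $a=1$. Write $A_J=A_J(1,b)$, $M_J=EA_J$ and $K=J^{1/10}$, so that $b\le K^2$. Split $[0,J)\times\mathbb R^{d-1}$ into $8J$ slabs of duration $1/8$. The chain through the point nearest the time axis in every fourth slab shows that $EA_{J'}^2\le CJ^4$ for $J'\le J$.

Call a slab *dense* if, for all $|\xi_0|,|v|\le J^4$, it contains a point with $|\xi-\xi_0-vs|\le K$. Apply a union bound to tubes of radius $K/2$ around a polynomial-size net of these lines. All slabs are dense outside an event of probability $J^Ce^{-cK}$.

*Rerouting.* By the Cauchy–Schwarz inequality, a chain of duration $t$ and displacement $vt$ costs at least $|v|^2t/2$. Conversely, if all slabs are dense, two such endpoints in $[0,J]\times\{|\xi|\le J^2\}$ can be joined at cost at most

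$$|v|^2t/2+73K^2t.\tag{9}$$

For $t\le1$, use one step. Otherwise divide the segment into $\lceil2t\rceil\le3t$ equal parts. Replace each interior division point by a point of the same slab within $K$ of the line. The durations now lie in $[1/12,3/4]$, and the cross terms with $v$ telescope to zero. Each step adds at most $24K^2$ to the quadratic cost, and the $b$-terms add at most $K^2t$ in total. This proves (9). It also shows that optimal chains between points of the axis stay in $|\xi|\le13KJ$.

*Concentration.* Replace the contents of each slab that is not dense by a copy of $\mathbb Z^{d-1}$ at its middle time. If one slab is then changed, reroute the optimal chain between the vertices on either side of it. By (9), the optimum changes by at most $219K^2$. The bounded differences inequality and the second moment bound give

$$P(|A_J-M_J|>J^{4/5})\le J^Ce^{-cK}.\tag{10}$$

*The limit.* For $J=J_1+J_2$, concatenate optimal chains on $[0,J_1]$ and $[J_1,J]$, and reroute between the two neighbors of $(J_1,0)$. This gives $M_J\le M_{J_1}+M_{J_2}+CJ^{1/5}$. By [10], a nonnegative sequence that is subadditive up to a nondecreasing error $\varphi(J)$, with $\sum\varphi(J)/J^2<\infty$, has a finite limit after division by $J$. So $F(1,b)$ exists.

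For a uniform rate, take an optimal chain on $[0,2J]$ and two of its vertices with times in $[J-2,J-1]$ and $[J+1,J+2]$. Let $\xi\in\mathbb Z^{d-1}$ be nearest to their chord at time $J$. By (9), the chain can be rerouted through $(J,\xi)$ at extra cost $CK^2$.

For fixed $\xi$, a shear shows that the optimal cost of either half has the law of $A_J+|\xi|^2/(2J)$. Applying (10) to the polynomially many possible $\xi$ yields $M_{2J}\ge2M_J-CJ^{4/5}$. Thus $|M_{2J}-2M_J|\le CJ^{4/5}$. Summing over $J,2J,4J,\dots$ gives $|M_J/J-F(1,b)|\le CJ^{-1/5}$. With (10), this proves the tail bound.

*Positivity.* Choose $\vartheta>0$ with $\int_0^1\int e^{-\vartheta|\xi|^2/(2s)}d\xi\,ds=e^{-1}$. A chain has at least $J-1$ interior vertices. Dropping its last step and using the Mecke formula, we obtain

$$P(A_J(1,0)\le\tau J)\le e^{\vartheta\tau J}\sum_{j\ge J-1}e^{-j}.$$

Hence $\kappa_d\ge1/\vartheta$. □

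From now on $L=\lceil\log^{40}N\rceil$. Replace each sample size by nested Poisson variables whose means are $1\pm1/L$ times that size and whose difference is independent of the smaller one. W.o.p., the sample then lies between two Poisson processes of intensities $(1\pm1/L)Nf_N$. The same holds with two observations omitted.

The next lemma is a two-sample form of a law of Penrose [16].

**Lemma A.2.** *Under (A1)–(A4), $r/r_N\to1$ in probability.*

*Proof.* Fix $\eta\in(0,1)$ and let $t_\pm^d=(1\pm\eta)\log N/(NV_d\min f)$. A union bound gives $P(h>t_+)\le N^{-\eta+o(1)}$.

For small $\eta'>0$, pack at least $cN/\log N$ disjoint balls of radius $(1+\eta')t_-$ into $\{f<(1+\eta')\min f\}$. Call a ball good if the smaller Poisson process has a point within $\eta't_-$ of its center and the larger process has no other point in the ball. Balls are good independently, each with probability at least $N^{-1+\eta/2}$. With probability tending to one some ball is good, and then $h\ge t_-$. □

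In the next two lemmas $r\in[r_N/2,2r_N]$ is deterministic and $\epsilon=(Nr^d)^{-\beta}\asymp\epsilon_N$. The first uses thin tubes, as [11] does for hop counts.

**Lemma A.3.** *Under (A1), (A2) and (A4), w.o.p. $\hat\rho=(1+O(\epsilon\log^4N))\rho$ on $\mathcal Z\times\mathcal Z$.*

*Proof.* Comparing each edge with its geodesic gives $\hat\rho\ge(1-Cr^2)\rho$. The upper bound is immediate if $\rho(x,y)\le r$.

Otherwise condition on $x,y$, and divide a unit-speed shortest path $\gamma$ into equal pieces of length in $[r/3,r/2]$. Put $\omega=r\sqrt\epsilon\log^2N=o(r)$. Around each interior division point take the arc of length $r/10$ centered there. Its $\omega$-neighborhood in $\mathcal M$ has volume at least $cr\omega^{d-1}\ge c\log^2N/N$. W.o.p., every such neighborhood contains an observation $z_i$.

Let $\gamma(t_i)$ be nearest to $z_i$ on the concentric arc of length $r/5$. This point is interior to that arc. So $z_i=\gamma(t_i)+e_i$ with $\|e_i\|\le\omega$ and $e_i\perp\gamma'(t_i)$. At the endpoints $x,y$ take $e_i=0$. The increments $\Delta t$ lie in $[r/8,3r/4]$, and bounded curvature gives

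$$\|z_{i+1}-z_i\|^2\le(\Delta t)^2(1+C\omega)+4\omega^2.$$

Since $2\omega\le r^2+\omega^2/r^2$, each step has length at most $\Delta t(1+C\epsilon\log^4N)\le r$. Sum the steps and take a union bound over pairs. □

**Lemma A.4.** *In either case of Proposition 3.1, fix $x,y\in\mathcal M$ with $Lr\le\|x-y\|\le5Lr$. Build the graph on $x$, $y$ and a specified $N-2$ of the observations. Then w.o.p. $\hat\rho(x,y)=(1+o(\epsilon))\rho_W(x,y)$, with a deterministic error bound that is uniform in $x,y,r$.*

*Proof.* Let $\eta$ be $1/L$ plus the largest oscillation of $f_N$ on a ball of radius $20Lr$. In both cases $\eta(\epsilon+\chi r^2)=o(\epsilon)$. By monotonicity and homogeneity, multiplying $a$ and $b$ by factors $1+O(\eta)$ changes $F(a,b)-b$ by $O(\eta(a+b))$. In particular,

$$\rho_W(x,y)=(1+W(x)+o(\epsilon))\rho(x,y).\tag{11}$$

*Coordinates.* On the ball of radius $20Lr$ about $x$, choose a chart $\phi=(s,\xi)$ with $\phi x=(0,0)$ and $\phi y=(t,0)$, $t>0$. In case (i), use tangent projection. In case (ii), put $x,y$ on the equator and use longitude and the sine of latitude. Both charts distort distances and volume by $1+O(L^2r^2)$. Their images contain the ellipsoid

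$$\Omega=\{z:|z|+|z-(t,0)|\le(1+\sqrt\epsilon)t\}.$$

Put $\psi(s)=s-\chi s^3/24$. For $z,z'\in\Omega$ with $|z-z'|\le2r$,

$$\|\phi^{-1}z-\phi^{-1}z'\|=(1+o(\epsilon))\psi(|z-z'|),\qquad\rho(x,y)=(1+o(\epsilon))t.\tag{12}$$

In case (i), this follows from (3). In case (ii), $t=\rho(x,y)$ and the metric is $(1-\xi^2)ds^2+(1-\xi^2)^{-1}d\xi^2$. We have $\xi^2\le CL^2r^2\sqrt\epsilon=o(\epsilon)$ on $\Omega$ and on the short arcs joining its points. The chord formula $2\sin(\rho/2)$ then gives (12).

*Scaling.* Thin the smaller Poisson process, enlarge the larger one, and extend both outside $\Omega$. This gives homogeneous processes $\Pi_\pm$ on $\mathbb R^d$, with intensities $\Lambda_\pm=(1\pm C\eta)Nf_N(x)$, that w.o.p. sandwich the image of the sample in $\Omega$.

Let $\sigma=r/L$, and set

$$J_-=\lceil t/r\rceil+1,\qquad J_+=\lfloor t/(r+3\sigma)\rfloor,\qquad\ell_\pm=t/J_\pm=(1+O(1/L))r.$$

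Let $S_\pm$ be the minimum of

$$\sum\Big\{\frac{|\Delta\xi|^2}{2\Delta s}-\frac{\chi(\Delta s)^3}{24}\Big\}$$

over sequences from $(0,0)$ to $(t,0)$ through $\Pi_\pm$ with $0<\Delta s\le\ell_\pm$. Measure time in units of $\ell$, and $\xi$ in units of $(\Lambda\ell)^{-1/(d-1)}$. Then $S$ has the law of $\ell A_J(a,b)-bt$, where $a=(\Lambda\ell^d)^{-\beta}$ and $b=\chi\ell^2/24$. Since $J\asymp L$ and $b/a\le C\log^2N$, Lemma A.1 gives, w.o.p.,

$$S_\pm=t\,(W(x)+o(\epsilon)).\tag{13}$$

*Upper bound.* Along the minimizer for $S_-$, we have $\sum|\Delta\xi|^2/(2\Delta s)\le CL\epsilon t$. Each step satisfies $\Delta s\le|\Delta z|\le\Delta s+|\Delta\xi|^2/(2\Delta s)$. The minimizer therefore lies in $\Omega$, and its steps have length at most $\ell_-+CL\epsilon t\le r(1-c/L)$. By (12), it lifts to a graph path, and

$$\hat\rho(x,y)\le(1+o(\epsilon))(t+S_-).$$

*Lower bound.* By the upper bound, a shortest graph path stays in the domain of $\phi$. Its vertices map to a polygon of length $t+e$, where $0\le e\le CL^4\epsilon r$. This polygon lies in $\Omega$ and has edges of length at most $r+\sigma$.

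We select some of its vertices, starting at the origin. While the current time is below $t-r-3\sigma$, move to the first later vertex whose time is at least $\sigma$ larger. Otherwise move to the endpoint. All selected steps have $\sigma\le\Delta s\le r+3\sigma$, so the sequence is admissible for $S_+$.

The excesses $e_i=|\Delta z_i|-\Delta s_i$ of the selected steps are nonnegative and sum to at most $e$. Hence $|\Delta z_i|\le2r$. The identity

$$\frac{|\Delta\xi_i|^2}{2\Delta s_i}=e_i+\frac{e_i^2}{2\Delta s_i}$$

then gives

$$\sum\psi(|\Delta z_i|)\ge t+S_+-\frac{e^2}{2\sigma}-r^2e=t+S_+-o(\epsilon t).$$

By the triangle inequality in $\mathbb R^p$ and (12), $\hat\rho(x,y)\ge(1-o(\epsilon))\sum\psi(|\Delta z_i|)$. Combining the two bounds with (11)–(13) proves the lemma. □

The last lemma is a variant of [9, Lemma A.2] that applies directly to estimated distances.

**Lemma A.5.** *Under (A1)–(A4), there is a constant $C_\alpha$ such that, with probability tending to one, each test rejects if its statistic exceeds $C_\alpha/N$ and accepts if its statistic is below $-C_\alpha/N$.*

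*Proof.* Let $k$ be $\rho$ or $\hat\rho$. It does not depend on the labels. By Lemmas A.2 and A.3 and monotonicity in $r$, it is bounded by a constant with probability tending to one.

The permuted statistic is $-\sum_{i\ne j}k_{ij}e_ie_j$, where $e$ is a random arrangement of $n$ entries $1/n$ and $m$ entries $-1/m$. We have $Ee_1^2e_2^2=O(N^{-4})$. Since $\sum e_i=0$, exchangeability gives

$$Ee_1^2e_2e_3=-\frac{Ee_1^2e_2(e_1+e_2)}{N-2}=O(N^{-5}),\qquad Ee_1e_2e_3e_4=-\frac{3Ee_1^2e_2e_3}{N-3}=O(N^{-6}).$$

The conditional second moment of the permuted statistic is therefore $O(N^{-2})$. Chebyshev's inequality completes the proof. □
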